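# Proximal Gradient Has the Optimal Parallel-Time Exponent for Box-Constrained Nonconvex Quadratic Problems, Unless All of P Parallelizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous methods for regularized composition optimization promise linear speedup, and it is natural to ask where the speedup must end. Query lower bounds give no answer when the inner function is affine and the outer function is quadratic, because one round of parallel queries reveals the whole instance. We answer the question for algorithms that see the whole instance, when the quadratic is nonconvex and the regularizer is a box constraint.

Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\epsilon$ the tolerance for the squared gradient mapping. We turn any Boolean circuit of size $S$ and depth $T$ into an instance of polynomial size with $L\Delta/\epsilon\le T\log^{O(1)}S$, in which every $\epsilon$-accurate point reveals the output of the circuit. Consequently, no algorithm with polynomially many processors runs in time $(L\Delta/\epsilon)^{1-\delta}$ times a polylogarithmic factor, for any fixed $\delta>0$, unless every language in P can be decided with polynomially many processors in time $n^{\gamma}$ for every $\gamma>0$. We also prove a converse, so a complexity assumption is necessary. The instances satisfy a Polyak–Łojasiewicz inequality. Under the same assumption, the linear dependence of proximal gradient on the corresponding condition number has the optimal exponent too.

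## Introduction

Regularized composition optimization asks for a solution of

$$\min_{x\in\mathbb R^N}H(x)=f(x)+h(x),\qquad f(x)=\frac1{n_1}\sum_{i=1}^{n_1}F_i\Big(\frac1{n_2}\sum_{j=1}^{n_2}G_j(x)\Big),\tag{1}$$

where the components are smooth and $h$ is convex but may be nonsmooth. Wang et al. (2019) proposed the lock-free method Async-ProxSCVR for (1). For nonconvex $f$ they give a query bound of order $(n_1+n_2)^{2/3}/\epsilon$, with linear speedup under a bound on the delay.

Adding processors can remove the dependence of the running time on $n_1$ and $n_2$. What remains is the chain of order $L\Delta/\epsilon$ steps taken by the proximal gradient method. Can further processors, combined with a better algorithm, shorten this chain?

The known negative answers hide the objective behind an oracle. Many composition problems hide nothing. In both applications of Wang et al., the inner function is affine and the outer function is quadratic, so $f$ can be recovered in one round. An algorithm may then invert matrices, compute spectral information, or take Newton and interior-point steps. If $h\equiv0$, finding a stationary point amounts to solving a linear system, which takes polylogarithmic parallel time (Borodin, von zur Gathen, and Hopcroft 1982).

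We study the nonconvex version of this setting with a very simple nonsmooth regularizer:

$$f(x)=\tfrac12x^TQx+\ell^Tx,\qquad h=\text{the indicator of a box }\mathcal X=\prod_i[0,\bar x_i].\tag{2}$$

One might expect a faster method here. Without constraints, a Lipschitz Hessian already permits a better exponent (Nesterov and Polyak 2006), and in (2) the Hessian is constant. We show that any polynomial improvement would parallelize all polynomial-time computation.

**Table 1:** Limits on nonconvex optimization. Here $\kappa$ is the Polyak–Łojasiewicz (PL) condition number. Our bounds use Assumption 1, allow polynomially many processors, and ignore polylogarithmic factors in the instance size.

| Work | Access | Objective | Conclusion |
|---|---|---|---|
| Carmon et al. 2020; Zhou et al. 2025 | oracle | general smooth | $\Omega(L\Delta/\epsilon)$ queries or rounds |
| Yue, Fang, and Lin 2023 | oracle | smooth, PL | $\Omega(\kappa\log(1/\epsilon))$ queries |
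| Fearnley et al. 2024 | full | box quadratic | CLS-complete for exponentially small $\epsilon$ |
| **This paper** | full | box quadratic | parallel time $(L\Delta/\epsilon)^{1-\delta}$ is impossible |
| **This paper** | full | box quadratic, PL | parallel time $\kappa^{1-\delta}\log(1/\epsilon)$ is impossible |

The paper makes three contributions.

- We give a polynomial-size reduction from circuits to problem (2) in which $L\Delta/\epsilon$ exceeds the depth by only a polylogarithmic factor. Finding an approximate stationary point of (2) is therefore equivalent, in parallel time, to evaluating a circuit of depth $L\Delta/\epsilon$.
- We deduce an unconditional dichotomy: the infimum of the achievable exponents of $L\Delta/\epsilon$ is either $1$ or $0$. The sharp exponent $1$ thus follows from the qualitative assumption that circuit evaluation needs time at least *some* positive power of the depth.
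- We prove the same equivalence for minimizing (2) under the PL inequality. The hard instances have a single stationary point, which is the global minimizer.

The results are worst-case and asymptotic. The polylogarithmic factors have large exponents, which we do not optimize. The lower bounds use nonconvexity, so they do not apply to the two convex experiments of Wang et al.

## Notations

- $\|\cdot\|$ is the Euclidean or spectral norm, and $H^*=\min H$.
- The gradient mapping is $\mathcal G_\eta(x)=(x-x^+)/\eta$, where $x^+=\mathrm{Prox}_{\eta h}(x-\eta\nabla f(x))$.
- For a finite field $\mathbb F$ and $a\in\mathbb F$, $\mathbf 1_a$ is the corresponding unit vector of $\mathbb R^{\mathbb F}$.
- A *circuit* has $S\ge4$ nodes. These are input bits with given values, at level $0$, and two-input NAND gates, at given levels in $\{1,\dots,T\}$, where $T\le S$. Each gate reads nodes of lower level. One node is the output.

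## Related Work

**Composition and Parallel Optimization.** Shen et al. (2018) and Wang et al. (2019) analyze asynchronous variance reduction for composition problems. Zhang and Xiao (2021) reduce the dependence on the number of components to a square root. Peng, Tang, and Jia (2026) show that a square root is needed already for plain finite sums with individually smooth components. Parallel oracle lower bounds are known in the convex case (Diakonikolas and Guzmán 2019) and the nonconvex case (Zhou et al. 2025). These lower bounds do not restrict an algorithm that is given $Q$. Ye (1998) approximates KKT points of quadratic programs by an interior-point method whose iteration bound depends polynomially on the dimension.

**Hardness with Full Access.** Fearnley et al. (2024) is the closest work on problem (2). Their CLS-completeness theorem concerns exact or exponentially accurate KKT points, whereas we treat accuracies reachable in polynomial time. Schäffer and Yannakakis (1991) show that local search with small weights can be P-complete. That result concerns discrete local optima and gives no sharp rate. Ephraim et al. (2020) construct Nash equilibrium instances that are solvable in polynomial time but require large depth, under cryptographic assumptions. Kalai, Raz, and Regev (2016) use proof systems to show P-hardness of approximate linear programming with preprocessing. Reductions that preserve the exponent of parallel time go back to Condon (1994).

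**Sources of the Technique.** Our objective activates one block after another, like the chain of Carmon et al. (2020). The encoding of circuits uses low-degree extensions and sum-check (Lund et al. 1992; Babai et al. 1991; Goldwasser, Kalai, and Rothblum 2015), together with the test of Rubinfeld and Sudan (1996). Updating a proof along a computation is the idea of Valiant (2008) and of Naor, Paneth, and Rothblum (2019). Rubinstein (2016) uses locally checkable encodings for equilibrium problems. Our linear constraints resemble those of LP decoding (Feldman, Wainwright, and Karger 2005). The new step is to realize such a proof inside a quadratic function with polylogarithmic curvature and no spurious approximate stationary points.

## Reduction from Circuits to Quadratic Composition Problems

Assigning one penalty to each gate does not suffice. A false computation may violate just one gate, and its later steps then hold the error in place. We instead store at each stage an encoded history that can be checked without reference to any other stage. Each stage has a *register*, which holds the encoding, and a *verifier*. The verifier gains by switching on only if the register is nearly correct. Once on, it writes the next register.

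Set $b=\lceil\log_2S\rceil$, and let $k$ be the least even integer with $b^k\ge S$. Put $d=5kb$ and choose a prime $p\in[10d,20d]$. Define

$$\mathbb F=\mathbb F_p,\quad A=\{0,\dots,b-1\},\quad\Omega=\mathbb F^{3k},\quad\omega=1/|\Omega|,\quad m=2k+2,\quad B=p^5.$$

Then $p\ge200$, $B=\log^{O(1)}S$ and $|\Omega|=S^{O(1)}$.

**Tables.** Identify the nodes with distinct elements of $A^k$. Let $\chi_t(\alpha)$ be the value of $\alpha$ if it is a node of level at most $t$, and $0$ otherwise. For $\chi:A^k\to\mathbb F$, define

$$\Phi_t(\chi)(\alpha)=c_t(\alpha)-\sum_{\alpha_1,\alpha_2\in A^k}C_t(\alpha,\alpha_1,\alpha_2)\chi(\alpha_1)\chi(\alpha_2).$$

Here $c_t$ equals the given bit on an input node, $1$ on a gate of level at most $t$, and $0$ elsewhere. The function $C_t$ indicates that $\alpha$ is a gate of level at most $t$ with ordered inputs $\alpha_1,\alpha_2$. By induction on levels,

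$$\chi_t\text{ is the only fixed point of }\Phi_t,\qquad\Phi_{t+1}(\chi_t)=\chi_{t+1}.\tag{3}$$

A hat denotes the interpolating polynomial of degree less than $b$ in each variable. A *table* is a function $g:\Omega\to\mathbb F$. We write points as $z=(z_0,z_1,z_2)\in(\mathbb F^k)^3$. A *$t$-pass* applies the following $m$ operations to a table.

1. Replace $g(z)$ by $\hat C_t(z)\,g(z_1,0,0)\,g(z_2,0,0)$.
2. For each of the last $2k$ coordinates in turn, replace $g$ by its sum over the values in $A$ of that coordinate.
3. Replace $g(z)$ by $\hat c_t(z_0)-g(z)$.

For any table $g$, the result is $\widehat{\Phi_t(\chi)}(z_0)$, where $\chi(\alpha)=g(\alpha,0,0)$.

Start from $g_0(z)=\hat\chi_0(z_0)$ and perform $2T$ passes, the $r$-th being a $\lfloor r/2\rfloor$-pass. Write $\Gamma_s$ for the $s$-th operation and $g_s=\Gamma_s(g_{s-1})$. By (3), $g_{rm}(z)=\hat\chi_{\lfloor r/2\rfloor}(z_0)$. Every $g_s$ has total degree at most $d$. One last operation produces the constant table $g_{2Tm+1}\equiv g_{2Tm}(\alpha_{\rm out},0,0)$, which equals the output of the circuit.

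Let $J=(2T-1)m+1$. For $1\le j\le J$, put $s=m+j-1$, and let $s_0$ be the largest multiple of $2m$ with $s_0+m\le s$. The *true word* of stage $j$ is

$$u_j=(g_{s_0},\dots,g_s).$$

It has at most $3m\le p$ tables and satisfies $g_{s_0}=g_{s_0+m}$. Let $u_{J+1}=(g_{2Tm+1})$. A *position* of a word is a pair $i=(c,z)$ consisting of a table index and a point.

**Rules.** Every polynomial $g$ of degree at most $d$ satisfies

$$g(z)=\sum_{l=1}^{d+1}(-1)^{l+1}\binom{d+1}{l}g(z+lq)\qquad(z,q\in\Omega).\tag{4}$$

To *read* a table at $z$ in direction $q$ means to evaluate the right side of (4).

A *rule* consists of a target position and a formula that predicts the symbol there. A formula is a binary tree whose leaves are positions of $u_j$ and whose gates are arbitrary maps $\mathbb F^2\to\mathbb F$. For every $q\in\Omega$, stage $j$ has the following rules, in which all table values are read in direction $q$.

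- *Type 1.* For each position $(c,z)$ of $u_j$, read table $c$ at $z$.
- *Type 2.* For each position $(c,z)$ of $u_j$ with $c>s_0$, evaluate $\Gamma_c$ of table $c-1$ at $z$. For $c=s_0$, read table $s_0+m$ at $z$.
- *Type 3.* For each position $(c,z)$ of $u_{j+1}$ with $c\le s$, read table $c$ at $z$. For $c=s+1$, evaluate $\Gamma_{s+1}$ of table $s$ at $z$.

The true words satisfy all rules. Each operation uses at most $b$ table values, so the following property holds.

> **(U)** A rule has at most $b(d+1)\le p^2/100$ leaves. For a fixed target and type, each leaf runs exactly once through one table as $q$ runs through $\Omega$.

**The objective.** All variables range over $[0,1]$. For $j\le J+1$, register $j$ has a vector $y_j(i)\in[0,1]^{\mathbb F}$ for each position $i$ of $u_j$.

For $j\le J$, verifier $j$ has a switch $\sigma_j$ and a vector $X(\nu)\in[0,1]^{\mathbb F}$ at each of its *sites* $\nu$. The sites form three disjoint sets: the positions of $u_j$, the positions of $u_{j+1}$, and the non-root gates of the rules of stage $j$. We write $w_j$ and $v_j$ for the vectors on the first two sets. A leaf uses the vector of its position, and a root uses that of its target.

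The verifier has two kinds of linear *residuals*:

$$r_\nu=\sum_aX(\nu,a)-\sigma_j,\tag{5}$$

$$r_{\nu,a,a'}=X(\nu_1,a)+X(\nu_2,a')-\sigma_j-X(\nu,\phi(a,a'))+2\pi_{\nu,a,a'}.\tag{6}$$

There is one residual (5) for each site. There is one residual (6), with its own slack variable $\pi_{\nu,a,a'}$, for each gate $\nu$ of each rule and each $a,a'\in\mathbb F$. Here $\phi$ is the map of the gate and $\nu_1,\nu_2$ are its children.

The switch has *weight* $1$. Register variables, and the variables and residuals (5) at positions, have weight $\omega$. All other variables and residuals have weight $\omega^2$. Let $P_j$ be the weighted sum of the squared residuals of verifier $j$. Define the mismatch

$$D(w,y)=\omega\sum_i\sum_aw(i,a)\Big(1-y(i,a)+\sum_{a'\ne a}y(i,a')\Big).$$

On the box, the expression in parentheses equals $\|y(i)-\mathbf 1_a\|_1$. A word $g$ in either argument of $D$ stands for the vectors $\mathbf 1_{g(i)}$. The objective is

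$$f=D(u_1,y_1)+\sum_{j=1}^Jf_j,\qquad f_j=B(1-\sigma_j)+B^4D(w_j,y_j)+B^{31}P_j+D(v_j,y_{j+1}).\tag{7}$$

The coordinates of $x$ are the variables multiplied by the square roots of their weights. These roots are rational because $k$ is even. Up to an additive constant, (7) has the form (2).

---

**Algorithm 1: Circuit to quadratic problem**

**Input:** a circuit of size $S$ and depth $T$.

1. Choose $b,k,d,p$. Tabulate all $\hat c_t$ and $\hat C_t$ in parallel.
2. Compute $u_1$ by one pass.
3. For all stages in parallel, list the rules and residuals.
4. Expand (7) to obtain $Q$, $\ell$ and $\mathcal X$.

**Output:** this instance, the parameters $L=B^{34}$, $\Delta=2BJ$, $\epsilon=B^{-30}$, and the linear functional $\mathrm{out}(x)=\omega\sum_iy_{J+1}(i,1)$.

---

The algorithm never computes $u_2,\dots,u_{J+1}$. The rules depend only on their shapes and on $\hat c_t$ and $\hat C_t$.

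## Complexity Analysis

A *parallel algorithm* is a synchronous shared-memory machine (PRAM) with polynomially many processors, polynomial memory, and words of logarithmic length. All statements hold for deterministic algorithms. They also hold if every algorithm is allowed bounded error.

Each problem below has a depth parameter $K$. Let $Z$ be the input length plus $K$. A problem *has exponent $\theta$* if a parallel algorithm solves it in time $K^\theta\log^{O(1)}Z$ with $Z^{O(1)}$ processors. For circuit evaluation, $K=T$.

**Assumption 1** (Sequentiality). *There is some $\theta_0>0$ such that circuit evaluation does not have exponent $\theta_0$.*

Suppose Assumption 1 fails. Applying the resulting algorithms to computation tableaux shows that, for every $\gamma>0$, every language in P is decidable in time $O(n^\gamma)$ with polynomially many processors. The two theorems below are unconditional. Only the lower bounds in the corollaries use the assumption.

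### Complexity Analysis in General Nonconvex Case

In the *stationarity problem*, the input is a rational instance of (2) and positive numbers $L,\Delta,\epsilon$. It is promised that $\|Q\|\le L$ and $H(0)-H^*\le\Delta$. The task is to find $x$ with $\|\mathcal G_{1/L}(x)\|^2\le\epsilon$. The depth parameter is $K=\lceil L\Delta/\epsilon\rceil$.

**Theorem 1.** *Algorithm 1 runs in parallel time $\log^{O(1)}S$. Its output has size $S^{O(1)}$ and satisfies*

$$\|Q\|\le L,\qquad H(0)-H^*\le\Delta,\qquad L\Delta/\epsilon\le T\log^{O(1)}S.$$

*For every $\eta\in(0,1/L]$ and every $x\in\mathbb R^N$ with $\|\mathcal G_\eta(x)\|^2\le\epsilon$, the number $\mathrm{out}(x^+)$ is within $1/4$ of the output of the circuit.*

*Proof.* See Section C.1. □

**Corollary 1.** *For each $\theta\in[0,1]$, the stationarity problem has exponent $\theta$ if and only if circuit evaluation does. If they have one exponent below $1$, then they have every positive exponent. Thus Assumption 1 holds if and only if the stationarity problem has no exponent below $1$.*

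*Proof.* See Section C.3. □

**Remark 1.** Proximal gradient attains exponent $1$. The corollary covers algorithms of any form, with any polynomial amount of work. It does not exclude running times that trade a smaller power of $K$ for a power of the dimension $N$.

### Complexity Analysis in Polyak–Łojasiewicz Case

Strong convexity is often relaxed to the inequality

$$\|\zeta\|^2\ge2\mu\,(H(x)-H^*)\qquad\text{for all }x\in\mathcal X,\ \zeta\in\nabla f(x)+\partial h(x),\tag{8}$$

which still gives a linear rate (Karimi, Nutini, and Schmidt 2016). Put $\kappa=L/\mu$.

In the *PL problem*, the input is a rational instance of (2) and positive numbers $\mu\le L$ and $\epsilon\le1/2$. It is promised that $\|Q\|\le L$ and that (8) holds. The task is to find $x$ with $H(x)-H^*\le\epsilon(H(0)-H^*)$. The depth parameter is $K=\lceil\kappa\log_2(1/\epsilon)\rceil$.

**Theorem 2.** *The instance of Algorithm 1 satisfies (8) with $\mu=B^{-C}/J$, for an absolute constant $C$. Hence $\kappa\le T\log^{O(1)}S$. It has exactly one stationary point. If $H(x)-H^*\le B^{-14}$, then $\mathrm{out}(x)$ is within $1/4$ of the output of the circuit.*

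*Proof.* See Section C.2. □

**Corollary 2.** *Corollary 1 holds with the PL problem in place of the stationarity problem. Under Assumption 1, no parallel algorithm solves the PL problem in time $\kappa^{1-\delta}\log^{O(1)}(Z/\epsilon)$ for a fixed $\delta>0$.*

*Proof.* See Section C.3. □

**Remark 2.** If $Q\succeq\mu I$, accelerated methods need only $O(\sqrt\kappa\log(1/\epsilon))$ steps. Under Assumption 1, no polynomial part of this gain survives when strong convexity is weakened to (8), even for an explicitly given quadratic on a box.

## Applications

### Application to Asynchronous Composition Methods

Problem (2) is an instance of (1) in which all inner components, and all outer components, are equal:

$$G_j(x)=\big(x,\ (Qx+2\ell)/L\big),\qquad F_i(y,y')=\tfrac L2\langle y,y'\rangle.$$

The inner Jacobian is constant and has norm at most $\sqrt2$. The outer gradient is $L/2$-Lipschitz. It is bounded only on bounded sets, as in the quadratic applications of Wang et al. (2019).

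An asynchronous method must work when its processors happen to advance in lock-step, and it is then a parallel algorithm. Suppose it performs $\mathcal W$ word operations in total and has linear speedup on $n_{\rm proc}$ processors, where $n_{\rm proc}$ is polynomial. Under Assumption 1, the bound

$$\mathcal W/n_{\rm proc}\le(L\Delta/\epsilon)^{1-\delta}\log^{O(1)}Z$$

cannot hold on all instances. This is true for every choice of gradient estimator and every way of handling delays.

### Application to Smooth Composition Problems

The hardness persists with $h\equiv0$ if the outer function may be piecewise quadratic.

**Corollary 3.** *Consider unconstrained objectives given explicitly as a quadratic plus a weighted sum of squared distances from affine forms to intervals. Under Assumption 1, finding a point whose squared gradient norm is at most $\epsilon$ has no exponent below $1$ in $L\Delta/\epsilon$.*

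*Proof.* Take the instance of Theorem 1 and $\eta=1/(2L)$. Its forward-backward envelope (Stella, Themelis, and Patrinos 2017) is

$$\varphi(x)=f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac1{2\eta}\mathrm{dist}\big(x-\eta\nabla f(x),\mathcal X\big)^2,$$

which has the stated form. It equals the minimum over $x'\in\mathcal X$ of $f(x)+\langle\nabla f(x),x'-x\rangle+\|x'-x\|^2/(2\eta)$. Hence $\varphi(x)\ge f(x^+)\ge H^*$ and $\varphi(0)\le f(0)$.

Differentiation gives $\nabla\varphi=(I-\eta Q)\mathcal G_\eta$. So $\varphi$ is $8L$-smooth, and $\|\nabla\varphi(x)\|^2\le\epsilon/4$ implies $\|\mathcal G_\eta(x)\|^2\le\epsilon$. By Theorem 1, an exponent below $1$ would transfer to circuit evaluation. By Corollary 1, this contradicts Assumption 1. □

## Conclusion

With a box constraint, a nonconvex quadratic can carry out an arbitrary computation, advancing one circuit level in polylogarithmically many proximal gradient steps. Under Assumption 1, this fixes the parallel-time exponent at $1$, both for stationarity and for minimization under the PL inequality. Parallel and asynchronous methods can divide the cost of each step, but in the worst case they cannot shorten the chain of steps by a polynomial factor.

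## Supplementary Material

### A. The Rules Determine the True Word

We use the following theorem of Rubinfeld and Sudan (1996). Let $p\ge10d$ be prime, and let $g$ be a function from a finite-dimensional vector space over $\mathbb F_p$ to $\mathbb F_p$. If (4) fails for a fraction $\gamma\le1/(2(d+2)^2)$ of the pairs $(z,q)$, then $g$ differs from some polynomial of total degree at most $d$ on at most a fraction $2\gamma$ of the points.

For a word $g$ with the shape of $u_j$, let $\mathrm{viol}(g)$ be $\omega^2$ times the number of rules of types 1 and 2 that $g$ violates. Let $\mathrm{dist}(g,u_j)$ be $\omega$ times the number of positions where the two words differ.

**Lemma 1.** *If $\mathrm{viol}(g)\le p^{-2}$, then $\mathrm{dist}(g,u_j)\le2\,\mathrm{viol}(g)$.*

*Proof.* Put $\gamma=\mathrm{viol}(g)$. Apply the theorem to each table, using its type 1 rules. This gives a word $\bar g$ of polynomials of degree at most $d$ with $\mathrm{dist}(g,\bar g)\le2\gamma$.

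Choose a uniformly random type 2 rule with target in table $c$. By (U), its target and each of its leaves are uniform in their tables. So $\bar g$ violates it with probability at most $\gamma+2\gamma(1+p^2/100)<1/2$.

Reads are exact on $\bar g$. Therefore each of the identities

$$\bar g_c=\Gamma_c(\bar g_{c-1})\quad(c>s_0),\qquad\bar g_{s_0}=\bar g_{s_0+m}$$

holds on more than half of $\Omega$. Both sides have degree at most $3d<p/2$. By the Schwartz–Zippel lemma, the identities hold everywhere.

Write $s_0=2tm$ and $\chi(\alpha)=\bar g_{s_0}(\alpha,0,0)$. The operations $\Gamma_{s_0+1},\dots,\Gamma_{s_0+m}$ form a $t$-pass, so $\bar g_{s_0}(z)=\widehat{\Phi_t(\chi)}(z_0)$. Restricting to $A^k$ gives $\chi=\Phi_t(\chi)$, and hence $\chi=\chi_t$ by (3). Thus $\bar g_{s_0}$ is the true table, and the remaining identities give $\bar g=u_j$. □

### B. Properties of the Objective

A *block* is a single register or a single verifier. With the other blocks fixed, $f$ is affine in a register and convex in a verifier.

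**Lemma 2.** *The variables of a block have total weight at most $B$, and so do the residuals of a verifier. Moreover, $\|Q\|\le B^{34}$, and $0\le f\le B^{34}J$ on $\mathcal X$.*

*Proof.* A stage has at most $3p|\Omega|^2$ rules. Each has fewer than $p^2/100$ gates, and each gate contributes at most $2p^2$ variables and at most $2p^2$ residuals of weight $\omega^2$. Each total is therefore at most $0.06B$. The positions and the switch add at most $2p^2+1$. A register has weight at most $p^2$.

Next, every variable occurs in residuals whose total weight, counted with multiplicity, is at most $B$ times its own weight. This is clear for the switch, the slacks and the non-root gates. A variable at a position occurs in one residual (5). As a target, it occurs in at most $2|\Omega|p^2$ residuals (6). By (U), it occurs as a leaf in at most $3p|\Omega|\cdot(p^2/100)\cdot p$ residuals (6). These have total weight at most $B\omega$.

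The squared coefficients of each residual sum to at most $p+1$. By Cauchy–Schwarz, $\sum_jP_j\le B^2\|x\|^2$ for all $x\in\mathbb R^N$. The bilinear part of $D(w,y)$ is at most $\frac p2\,\omega\sum_i(\|w(i)\|^2+\|y(i)\|^2)$ in absolute value. Thus $|\frac12x^TQx|\le(B^{33}+pB^4)\|x\|^2$, which bounds $\|Q\|$.

On $\mathcal X$, all terms of (7) are nonnegative, $D\le p^3$, and $P_j\le Bp^2$. This bounds $f$. □

The *honest setting at level $\tilde\sigma$* of a verifier has switch $\tilde\sigma$ and $X(\nu)=\tilde\sigma\mathbf 1_a$, where $a$ is the value of site $\nu$ under the true words. The first four terms of (6) then sum to $0$, $-\tilde\sigma$ or $-2\tilde\sigma$, so the slacks can be chosen to make every residual vanish. With $Y_j=D(u_j,y_j)\le p^2$, this setting gives

$$f_j=B(1-\tilde\sigma)+\tilde\sigma(B^4Y_j+Y_{j+1}).\tag{9}$$

Let $x^*$ have true registers and honest verifiers at level $1$. Then $f(x^*)=0=H^*$.

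Now fix a point of $\mathcal X$ and a stage $j$. We drop the index $j$ and use a prime for $j+1$. Let $V$ be the weighted sum of the absolute residuals. By Lemma 2, $V^2\le BP$. For a word $g$, put

$$e_g(i)=\sum_{a\ne g(i)}w(i,a),\qquad E_g=\omega\sum_ie_g(i).$$

Write $e(i)$ and $E$ when $g=u$. On the positions of $u'$, define $e(i)$ and $E'$ in the same way from $v$ and $u'$.

**Lemma 3.** *The following hold.*

*(a) For every word $g$, $\ \sigma\cdot\mathrm{viol}(g)\le B(E_g+V)$.*

*(b) There are numbers $\rho_i\ge|r_i|$, indexed by the positions of $u$ and $u'$, such that*

$$e(i)\le p^2(E+V)+\rho_i,\qquad\omega\sum_i\rho_i\le V,\qquad\omega\sum_i\rho_i^2\le p^2P.$$

*In particular, $E'\le B(E+V)$.*

*(c) For all register contents $\tilde y$,*

$$|D(w,\tilde y)-\sigma D(u,\tilde y)|\le2E+pV,\qquad|D(v,\tilde y)-\sigma D(u',\tilde y)|\le2E'+pV.$$

*(d) If $Y\le1/(2p^2)$, then $D(w,y)-\sigma Y\ge E-BV$.*

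*Proof.* Evaluate a rule on $g$. Define the deficit of a node $\nu$ as $\sigma-X(\nu,a)$, where $a$ is the value computed at $\nu$. A leaf $i$ has deficit $e_g(i)-r_i$. Slacks are nonnegative, so by (6) the deficit of a gate is at most the sum of its children's deficits plus $|r|$. Here $r$ is the residual (6) at the two computed input values. By induction,

$$\text{the deficit of every node is at most }\ \sum_{\text{leaves }i}(e_g(i)+|r_i|)+\sum_{\text{gates}}|r|.\tag{10}$$

By (U), the average over $q$ of the first sum is at most $p^2(E_g+V)$.

(a) If $g$ violates a rule with target $i$, the deficit of the root is at least $\sigma-e_g(i)$. So $\sigma$ is at most $e_g(i)$ plus the right side of (10). Summing with weight $\omega^2$ gives

$$\sigma\cdot\mathrm{viol}(g)\le2E_g+2p^3(E_g+V)+V\le B(E_g+V).$$

(b) Take $g=u$ and the rules of type 1 or 3 with target $i$. The root has deficit $e(i)-r_i$. Let $\rho_i$ be $|r_i|$ plus the average over $q$ of the second sum in (10). Averaging (10) gives the first inequality. The second holds because different targets use different residuals. The third follows from Cauchy–Schwarz, since fewer than $p^2$ residuals occur for each $q$. Finally, $E'\le p^3(E+V)+V$.

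(c) Put $Y(i)=\|\tilde y(i)-\mathbf 1_{u(i)}\|_1\le p$. By (5),

$$D(w,\tilde y)-\sigma D(u,\tilde y)=\omega\sum_i\Big[r_iY(i)+\sum_{a\ne u(i)}w(i,a)\big(\|\tilde y(i)-\mathbf 1_a\|_1-Y(i)\big)\Big].\tag{11}$$

Each difference in the inner sum lies in $[-2,2]$. This proves the first bound, and the second is proved identically.

(d) Take $\tilde y=y$. By the triangle inequality, each difference in (11) is at least $2-2Y(i)$. By (b), $\omega\sum_ie(i)Y(i)\le p^2(E+V)Y+pV$. So (11) is at least

$$2E-2p^2Y(E+V)-3pV\ge E-BV.\qquad\square$$

**Lemma 4.** *Let $\xi=B^{-14}$ and $x\in\mathcal X$. Suppose that no feasible change of a single block lowers $f$ by more than $\xi$. Then, for all $j\le J$,*

$$V_j\le\xi,\qquad D(w_j,y_j)\le1,\qquad E_j\le B^{-9},\qquad1-\sigma_j\le4B^{-5}.$$

*Also, $Y_j\le B^{-3}/2$ for all $j\le J+1$. In particular, $\mathrm{out}(x)$ is within $1/4$ of the output of the circuit.*

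*Proof.* *Step 1: the residuals are small.* Compare a verifier with its honest setting at level $0$. By (9),

$$B^4D(w,y)+B^{31}P\le B\sigma+\xi.$$

Hence $V\le\sqrt{BP}\le\xi$ and $D(w,y)\le B^{-3}\sigma+\xi\le1$.

*Step 2: a verifier puts almost no mass on false symbols.* If $\sigma\le B^{-10}$, then $E\le p\sigma+V\le B^{-9}$.

Suppose instead that $\sigma>B^{-10}$, so that $\xi\le B^{-4}\sigma$. Let $g(i)$ minimize $\|y(i)-\mathbf 1_a\|_1$ over $a$. Every other symbol is at distance at least $1$ from $y(i)$, so $E_g\le D(w,y)$. Minimality and (5) also give $\sigma D(g,y)\le D(w,y)+pV$. By Step 1,

$$E_g+V\le2B^{-3}\sigma,\qquad D(g,y)\le2B^{-3}.$$

Lemma 3(a) now gives $\mathrm{viol}(g)\le2B^{-2}$, and Lemma 1 gives $\mathrm{dist}(g,u)\le4B^{-2}$. Thus

$$Y\le D(g,y)+2\,\mathrm{dist}(g,u)\le10B^{-2},$$

so Lemma 3(d) applies. Compare the verifier with its honest setting at its current level $\sigma$, and use parts (b) and (c):

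$$B^4(E-B\xi)\le B^4\big(D(w,y)-\sigma Y\big)\le\sigma Y'-D(v,y')+\xi\le2BE+3B\xi.$$

It follows that $E\le2B\xi\le B^{-9}$.

In both cases $E\le B^{-9}$ and $E'\le2B^{-8}$. The two errors in Lemma 3(c) are therefore at most $3B^{-9}$ and $5B^{-8}$.

*Step 3: every verifier is on.* Put $v_0=u_1$. We show by induction on $j$ that

$$|D(v_{j-1},\tilde y)-D(u_j,\tilde y)|\le B^{-3}/8\quad\text{for all register contents }\tilde y.\tag{12}$$

This is trivial for $j=1$. Assume it for $j$, and replace register $j$ by $u_j$. Since $D(w_j,u_j)=2E_j$, the hypothesis of the lemma and (12) give

$$Y_j\le B^{-3}/4+2B^4E_j+\xi\le B^{-3}/2.$$

For $j=J+1$ the term with $E_j$ is absent.

For $j\le J$, compare the verifier with its honest setting at level $1$. By (9) and Step 2,

$$(1-\sigma)(B-B^4Y-Y')\le3B^{-5}+5B^{-8}+\xi\le4B^{-5}.$$

The second factor on the left is at least $B/2-p^2\ge1$. So $1-\sigma\le4B^{-5}$, and

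$$|D(v,\tilde y)-D(u',\tilde y)|\le5B^{-8}+4p^2B^{-5}\le B^{-3}/8.$$

This is (12) for $j+1$.

Finally, $u_{J+1}$ is one constant table. Hence $\mathrm{out}(x)$ differs from the output bit by at most $Y_{J+1}$. □

The hypothesis of Lemma 4 holds whenever

$$\|\zeta\|\le2B^{-15}\quad\text{for some }\zeta\in\nabla f(x)+\partial h(x).\tag{13}$$

Indeed, let $x'\in\mathcal X$ differ from $x$ in one block. Then $\|x'-x\|\le\sqrt B$ by Lemma 2. Convexity within the block gives

$$f(x')-f(x)\ge\langle\nabla f(x),x'-x\rangle\ge\langle\zeta,x'-x\rangle\ge-\xi.$$

### C.1 Proof of Theorem 1

There are $J\le2Tm$ stages, each with $S^{O(1)}$ variables and residuals. Every value of $\hat c_t$ or $\hat C_t$ is a sum of $S^{O(1)}$ explicit Lagrange terms. Computing $u_1$ takes $m=O(\log S)$ pointwise operations. Each rule can be written down independently of the others. Algorithm 1 therefore takes polylogarithmic time with $S^{O(1)}$ processors.

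Lemma 2 gives $\|Q\|\le L$. Also, $H(0)-H^*=f(0)\le p+BJ\le\Delta$, and

$$L\Delta/\epsilon=2B^{65}J\le T\log^{O(1)}S.$$

Let $\|\mathcal G_\eta(x)\|^2\le\epsilon$. The optimality condition for the projection gives $\mathcal G_\eta(x)-\nabla f(x)\in\partial h(x^+)$. Thus

$$\zeta=(I-\eta Q)\mathcal G_\eta(x)\in\nabla f(x^+)+\partial h(x^+),\qquad\|\zeta\|\le2\|\mathcal G_\eta(x)\|.\tag{14}$$

So $x^+$ satisfies (13), and Lemma 4 completes the proof. □

### C.2 Proof of Theorem 2

The last claim of the theorem is immediate from Lemma 4. For (8), take $x\in\mathcal X$ and $\zeta\in\nabla f(x)+\partial h(x)$. If (13) fails for this $\zeta$, then Lemma 2 gives

$$\|\zeta\|^2>4B^{-30}\ge4B^{-64}f(x)/J.$$

So assume (13). The conclusions of Lemma 4 then hold.

*Step 1: the direction toward $x^*$ is a descent direction.* Call a position $i$ of a verifier *good* if $\rho_i\le1/12$. By Lemma 3(b), the other positions of verifier $j$ have total weight at most $144p^2P_j$. Let $a$ be the true symbol at $i$. By (5) and Lemma 3(b),

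$$\|X(i)-\mathbf 1_a\|_1=2e(i)+(1-\sigma)-r_i\le2p^2(E+V)+(1-\sigma)+3\rho_i.\tag{15}$$

At a good position this is at most $1/3$.

Let $Y(i)$ be the $\ell_1$ distance from $\mathbf 1_a$ of the register vector paired with $i$. We omit the factor $\omega$ in the following two comparisons. A good position contributes at least $\frac23Y(i)$ to its mismatch term. Its contribution to the bilinear part of that term, evaluated at $x-x^*$, is at most $\frac13Y(i)$ in absolute value. At any other position the latter contribution is at most $p^2$ in absolute value.

The residuals are linear and vanish at $x^*$, so $P_j(x-x^*)=P_j(x)$. Therefore

$$\tfrac12(x-x^*)^TQ(x-x^*)\ge-\tfrac12f(x)+\sum_j(B^{31}-144p^4B^4)P_j\ge-\tfrac12f(x).$$

Expanding $f(x^*)=0$ around $x$ now gives

$$\langle\zeta,x-x^*\rangle\ge\langle\nabla f(x),x-x^*\rangle=f(x)+\tfrac12(x-x^*)^TQ(x-x^*)\ge\tfrac12f(x).\tag{16}$$

*Step 2: quadratic growth.* Write $\lesssim$ for an inequality up to a factor $B^{O(1)}$. We show that $\|x-x^*\|^2\lesssim f(x)$.

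The squared distance of register $j$ from its value at $x^*$ is at most $Y_j$. The quantity $Y_1$ is a term of (7), and Step 1 gives

$$Y_{j+1}\le\tfrac32D(v_j,y_{j+1})+144p^3P_j\lesssim f_j.$$

Consider verifier $j$. Clearly $(1-\sigma)^2\le f_j$. Lemma 3(d) gives $E\le D(w,y)+BV$. Since $D(w,y)\le1$ and $V^2\le BP$, we get $(E+V)^2\lesssim f_j$. Lemma 3(b) then gives $\omega\sum_ie(i)^2\lesssim f_j$. By (15), the squared distances of $w$ and $v$ from their values at $x^*$ are also $\lesssim f_j$.

For each rule, let $\beta$ be the sum of $1-\sigma$, the terms $e(i)+|r_i|$ at its leaves, and the absolute values of all residuals (5) and (6) at its gates. By (10) with $g=u$, every node has mass at least $1-\beta$ on its true symbol. By (5), it has mass at most $2\beta$ on the other symbols. By (6), each slack is then within $4\beta$ of its value at $x^*$.

A rule has $\lesssim1$ variables. Cauchy–Schwarz and (U) give

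$$\omega^2\sum_{\text{rules}}\beta^2\lesssim(1-\sigma)^2+\omega\sum_ie(i)^2+P_j\lesssim f_j.$$

Summing over all blocks proves $\|x-x^*\|^2\lesssim f(x)$.

Together with (16), this yields $f(x)\lesssim\|\zeta\|^2$. So (8) holds in both cases for a suitable absolute constant $C$. If $\zeta=0$, then $f(x)=0$, and Step 2 gives $x=x^*$. □

### C.3 Proofs of Corollaries 1 and 2

We use two standard facts (Karp and Ramachandran 1990).

- A run of $t$ steps of a parallel algorithm can be unrolled into a circuit of polynomial size and depth $t\log^{O(1)}Z$.
- Iterated sums, products of two integers, and comparisons have polynomial-size circuits of polylogarithmic depth.

These circuits, with their levels, can be constructed in polylogarithmic parallel time. For randomized algorithms, the random bits become inputs. Errors in circuit evaluation are reduced by parallel repetition and majority vote.

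*From optimization to circuits.* Suppose the stationarity problem has exponent $\theta$. Run Algorithm 1, solve the instance, and round $\mathrm{out}(x^+)$. By Theorem 1, this evaluates the circuit in time $T^\theta\log^{O(1)}S$.

For the PL problem, use Theorem 2 with relative accuracy $\epsilon=B^{-14}/\Delta$. Then $\log(1/\epsilon)=O(\log S)$, so again $K\le T\log^{O(1)}S$. For the same reason, time $\kappa^{1-\delta}\log^{O(1)}(Z/\epsilon)$ would give exponent $1-\delta$ for circuits.

*From circuits to optimization.* Proximal gradient with step $1/L$ satisfies

$$H(x^+)\le H(x)-\|\mathcal G_{1/L}(x)\|^2/(2L).$$

Starting from $0$, one of the first $2K+1$ iterates therefore solves the stationarity problem. Under (8), this inequality and (14) give

$$H(x)-H^*\ge\Big(1+\frac1{4\kappa}\Big)\big(H(x^+)-H^*\big),$$

so $O(K)$ iterations solve the PL problem.

Let $n_0$ be a common denominator of the entries of $Q/L$, $\ell/L$ and $\bar x$. The $t$-th iterate lies in $\mathcal X$ and has common denominator $n_0^t$. Exact arithmetic thus needs only $Z^{O(1)}$ bits. The iterations, followed by the selection of a successful iterate, form a circuit of size $Z^{O(1)}$ and depth $K\log^{O(1)}Z$. If circuit evaluation has exponent $\theta$, all its output bits can be computed together in time $K^\theta\log^{O(1)}Z$.

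*Self-improvement.* This is a standard speedup argument. Suppose circuit evaluation has exponent $\theta<1$, which we may take to be rational. Given a circuit, unroll the run of the evaluation algorithm on it. The result is a circuit of size $S^{O(1)}$ and depth $T^\theta\log^{O(1)}S$. Evaluating this new circuit with the same algorithm takes time $T^{\theta^2}\log^{O(1)}S$. A constant number of repetitions reaches any positive exponent, and the number of processors remains polynomial. □
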